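# Robot Lag Replaces Tuning in Triggered Distributed Feedback Optimization of Encirclement Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Triggered Aggregative Tracking Feedback of Pichierri, Carnevale, Sforni and Notarstefano for smooth costs that depend only on the bearings of the robots from a target, such as their encirclement cost. The existing theory restricts four design parameters and does not apply to these costs. We consider robots that start at rest and have stable, minimum-phase linear position loops obeying a strict phase-lag condition. This class contains all first-order and damped second-order lags. On every strongly connected, weight-balanced network, we prove that the unmodified algorithm approaches the stationary set for *every* choice of the four parameters. No robot hits the target or escapes to infinity, and Zeno behavior does not occur. The reason is that lag makes a moving robot drift away from the target, which lowers its effective gains. We also show that the lag matters. Perfectly tracking robots can circle forever under the triggered law. With continuous communication, so can robots whose frequency response is real and nonzero at some positive frequency.

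**Index Terms:** Multi-Robot Systems; Distributed Optimization; Feedback Optimization; Event-Triggered Communication.

## I. Introduction

A team of robots can surround a target by minimizing the circular concentration of its bearings [1]. This cost says nothing about the distances from the target, and it is singular when one of them vanishes. We ask what happens to these distances in closed loop, and how their evolution affects convergence.

*Related Work:* Distributed aggregative optimization was introduced in [2] and extended to nonconvex costs and dynamic agents in [3]. Pichierri et al. [1] add an event trigger modeled on [4] and apply the resulting law to encirclement. Their Theorem III.1 requires a slow optimizer, fast consensus, a small relative triggering threshold and a rapidly decaying absolute threshold. It also requires a radially unbounded cost and globally Lipschitz aggregation rules. The pure encirclement task of their first scenario and of both Monte Carlo campaigns has neither property.

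Timescale separation is the standard route to stability in feedback optimization [5], [6]. Bianchi and Dörfler [7] allow any gain in a centralized loop, under a dominance condition that forces a unique stationary point. Gains can also be adapted by an additional mechanism [8]. Scardovi, Sarlette and Sepulchre [9] balance phases with a consensus estimator, for agents that control their phases directly and communicate continuously.

The idea closest to ours comes from machine learning. Arora, Li and Lyu [10] show that gradient descent on scale-invariant parameters tolerates any learning rate, because the growth of their norm reduces the effective rate. Tanaka and Kunin [11] derive the analogous norm growth for continuous-time momentum. Their equation corresponds to a first-order robot supplied with the exact gradient. In circumnavigation, outward drift due to tangential steps is known as an error to be compensated [12]. Here the drift must overcome several further sources of instability: two consensus estimators on a directed graph, arbitrarily large relative triggering errors, and resonant robots. Moreover, some robots may drift while others do not.

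*Contributions:* We prove two main results.

First, for bearing costs and robots that satisfy the lag condition of Assumption II.2 and start at rest, we remove all four parameter restrictions of [1] without changing the algorithm. We also show that every distance from the target stays bounded away from zero and converges to a finite limit, which is at least its initial value.

Second, we show that the lag condition is essentially the exact one for excluding periodic motion under continuous communication. We also show that the first result is false, under triggered communication, for robots with no lag.

*Organization:* Section II gives the model, and Section III the algorithm and the convergence theorem. Section IV treats circular concentration and the converse results. The proofs are in the Appendix.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\|v\|_T$ is the $L_2[0,T]$ norm of a signal. Symbols without a robot index denote stacked vectors, and $\mathbf 1:=1_N\otimes I_q$. The partial gradients of a function of two arguments are $\nabla_1$ and $\nabla_2$. For a vector-valued map, $\nabla$ is the transposed Jacobian. The Laplace variable is $p$, the imaginary unit is $\mathrm j$, and $G[v]$ is the zero-state response of a transfer function $G$ to the input $v$.

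## II. Problem Formulation

### A. Communication Model

The $N$ robots communicate over a weighted directed graph $\mathcal G$ with Laplacian $\mathcal L$.

**Assumption II.1.** The graph $\mathcal G$ is weight-balanced and strongly connected. ■

### B. Multi-Robot Model

The target is at the origin of $\mathbb R^n$, with $n\ge2$. Robot $i$ has position $x_i$, range $\rho_i:=\|x_i\|$ and bearing $b_i:=x_i/\rho_i$. A low-level controller makes each coordinate of $x_i$ follow the same coordinate of a set point $u_i\in\mathbb R^n$, through a scalar real rational transfer function $G_i$.

**Assumption II.2.** Each $G_i$ is strictly proper, has all its poles and zeros in the open left half-plane, and satisfies $G_i(0)=1$ and

$$\inf_{\omega>0}\ \frac1\omega\,\operatorname{Im}\frac1{G_i(\mathrm j\omega)}>0.\tag{1}$$

■

Condition (1) is a strict form of the negative imaginary property [13]. It keeps the phase lag between $0$ and $\pi$. For example, it holds for

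$$\mu_i\ddot x_i+\tau_i\dot x_i+x_i=u_i,\qquad \mu_i\ge0,\quad \tau_i>0,$$

however small the damping. This covers velocity-controlled vehicles under proportional control and point masses under proportional-derivative control. The robots may all be different.

A robot *starts at rest* if its position loop is initially at the equilibrium with $x_i(0)=u_i(0)\neq0$.

### C. Encirclement as Aggregative Optimization of Bearings

The team minimizes

$$F(x):=\sum_{i=1}^N f_i(b_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\varphi_i(b_i)\in\mathbb R^q .\tag{2}$$

**Assumption II.3.** The maps $f_i:\mathbb R^n\times\mathbb R^q\to\mathbb R$ and $\varphi_i:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. Their derivatives are Lipschitz on $\mathbb S\times\mathbb R^q$ and on $\mathbb S$, respectively, where $\mathbb S$ is the unit sphere. ■

No convexity is required. The encirclement cost of [1] is the case

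$$n=q=2,\qquad \varphi_i(b)=b,\qquad f_i(b,\sigma)=\|\sigma\|^2.\tag{3}$$

Assumption II.3 also admits higher circular moments, preferred or dangerous sectors, and encirclement in three dimensions. It does not admit the range-dependent monitoring and danger terms of [1].

## III. Triggered Aggregative Tracking Feedback With Arbitrary Parameters

### A. Distributed Algorithm Description

We write Algorithm 1 of [1] for problem (2). Robot $i$ has auxiliary states $w_i,z_i\in\mathbb R^q$ and forms

$$s_i:=w_i+\varphi_i(b_i),\qquad y_i:=z_i+\nabla_2f_i(b_i,s_i).$$

These are its estimates of $\sigma$ and of $\bar y:=\frac1N\sum_k\nabla_2f_k(b_k,\sigma)$. The estimation errors are $\tilde s:=s-\mathbf 1\sigma$ and $\tilde y:=y-\mathbf 1\bar y$. Its estimate of $\nabla_{x_i}F$ is

$$d_i:=\frac1{\rho_i}\,(I-b_ib_i^\top)\big(\nabla_1f_i(b_i,s_i)+\nabla\varphi_i(b_i)\,y_i\big).\tag{4}$$

Let $\hat s_i,\hat y_i$ be the last values of $s_i,y_i$ that robot $i$ has broadcast. With $L:=\alpha_2^{-1}\mathcal L\otimes I_q$, the controller is

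$$\dot u=-\alpha_1d,\qquad \dot w=-L\hat s,\qquad \dot z=-L\hat y,\qquad \dot\xi=-\nu\xi .\tag{5}$$

Set $e_i=(e_i^w,e_i^z):=(s_i-\hat s_i,\ y_i-\hat y_i)$. Robot $i$ broadcasts at time $0$, and then whenever equality is reached in

$$\|e_i\|\le\lambda\|d_i\|+|\xi_i|.\tag{6}$$

Thus (6) holds at all times. By *continuous communication* we mean the law of [3], in which $e\equiv0$.

### B. Convergence Analysis

**Theorem III.1.** Let Assumptions II.1–II.3 hold, let the robots start at rest, and let $\mathbf 1^\top w(0)=\mathbf 1^\top z(0)=0$. Choose any $\alpha_1,\alpha_2,\nu>0$, any $\lambda\ge0$ and any $\xi_i(0)\ne0$. Then the following hold, with either triggered or continuous communication.

1. The solution exists for all $t\ge0$ and is bounded. Zeno behavior does not occur, and $\inf_{t\ge 0}\rho_i(t)>0$ for every $i$.
2. The cost $F(x(t))$ converges, and $\nabla F(x)$, $\dot x$, $u-x$, $\tilde s$ and $\tilde y$ tend to zero. In particular, $x(t)$ approaches the set of stationary points of $F$.
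3. Each range has a finite limit $\rho_i^\infty\ge\rho_i(0)$, with equality only if robot $i$ never moves.
4. If $G_i(p)=1/((1+\tau'p)(1+\tau''p))$ with $\tau'>0$ and $\tau'\ge\tau''\ge0$, then $\rho_i$ is nondecreasing. ■

The proof is in Appendix A. Its starting point is that (4) moves each set point orthogonally to the current position. A lagging robot responds to such commands by drifting outward, and the factor $1/\rho_i$ then lowers both its gain and its relative threshold.

This reasoning alone does not handle a robot that stops drifting while its estimates oscillate too fast for it to follow. We show that such oscillations cannot sustain themselves, however large $\lambda$ is.

## IV. The Circular-Concentration Task

### A. Limit Configurations and Size of the Drift

**Proposition IV.1.** Consider the cost (3) in the setting of Theorem III.1.

1. Either $\sigma\to0$, or $\|\sigma\|$ has a positive limit and $b_i^\top\sigma/\|\sigma\|\to\pm1$ for every $i$.
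2. Suppose also that $\mathcal L$ is symmetric, communication is continuous, $w(0)=z(0)=0$, and $G_i(p)=1/(1+\tau_ip)$. Then

$$\frac1N\sum_{i=1}^N\frac{(\rho_i^\infty)^2-\rho_i(0)^2}{\tau_i}\le2\alpha_1 .$$

■

The proof is in Appendix B. By the first claim, the team either balances around the target or becomes collinear with it. The latter case cannot be dropped, since a collinear start with $w(0)=z(0)=0$ remains collinear. The bound in the second claim does not depend on the graph, on $N$ or on $\alpha_2$.

### B. Role of the Lag Condition

**Theorem IV.2.** Consider the cost (3), three identical robots on a directed cycle with equal weights, and any $\alpha_1,\alpha_2,\nu>0$.

1. Let the position loop $G$ be proper and stable, with $G(0)=1$. Suppose that $G(\mathrm j\omega)$ is real and nonzero for some $\omega>0$. For a suitable edge weight, the closed loop with continuous communication has a periodic solution with $\mathbf 1^\top w=\mathbf 1^\top z=0$, in which the robots circle the target at angular speed $\omega$.
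2. Let $G=1$, so that $x=u$. There are an edge weight and an initial state with $\mathbf 1^\top w(0)=\mathbf 1^\top z(0)=0$ for which the following holds. For all sufficiently small $\lambda\ge0$ and $\xi_1(0)=\xi_2(0)=\xi_3(0)>0$, the triggered law makes the robots circle forever, at an angular speed bounded away from zero. ■

The proof is in Appendix C. By Theorem III.1, inserting any lag $1/(1+\tau p)$ into the second example makes the velocities tend to zero, however small $\tau>0$ is.

The first example shows that (1) is nearly exact. Under Assumption II.2, no robot can move periodically from any initial state, because of inequality (9) below. Now let $G$ satisfy every part of Assumption II.2 except (1). If $G(\mathrm j\omega)$ is real at some $\omega>0$, then Theorem IV.2 applies. Otherwise the phase of $1/G$, which starts at $0$ and has a positive limit, stays in $(0,\pi)$. Hence the only loops left out are those for which the quotient in (1) is positive but tends to zero as $\omega\to0$ or $\omega\to\infty$.

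In particular, stable minimum-phase loops of relative degree at least three fall under Theorem IV.2. Quadrotor models that retain the attitude dynamics typically have such a relative degree.

## V. Conclusion

For bearing costs and linear position loops satisfying Assumption II.2, the ranges act as adaptive gains. They make Triggered Aggregative Tracking Feedback converge from rest for every tuning, whereas perfect tracking does not. As in [1], the guarantee is convergence to the stationary set. We have not proved a rate or saddle avoidance, and we have bounded the drift explicitly only in the setting of Proposition IV.1(2). Nonlinear position loops and collisions between robots are outside the analysis.

## Appendix

### A. Proof of Theorem III.1

We first prove estimates for a single robot and for the estimators. We then split the team according to whether a monotone quantity stays bounded, as in high-gain adaptive control [14].

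The letter $C$ denotes constants independent of time and of the parameter $\delta$ below. Besides $\|\cdot\|_T$, we use the window norm

$$\langle v\rangle_T:=\sup_{0\le t\le T}\int_{\max\{t-1,0\}}^t\|v(r)\|\,dr\ \le\ \|v\|_T .$$

In both norms, causal convolution with a kernel $k$ has gain at most $\int_0^\infty|k|$. If $k$ decays exponentially, then also $\sup_{[0,T]}\|k*v\|\le C\langle v\rangle_T$.

*1) A single robot.* We drop the index $i$. The phase of $1/G(\mathrm j\omega)$ moves continuously from $0$ to $\pi/2$ times the relative degree. By (1) it stays in $(0,\pi)$, so the relative degree is one or two. Therefore

$$1/G(p)=1+pH(p)+\mu p^2,$$

where $\mu\ge0$ and $H$ is proper and stable. Condition (1) says that $\inf_\omega\operatorname{Re}H(\mathrm j\omega)>0$. Realizing $H(p)I_n=\tau I_n+K(pI-A)^{-1}M$, with $\tau>0$ and $A$ Hurwitz, gives

$$\mu\ddot x+\tau\dot x+K\eta=u-x,\qquad \dot\eta=A\eta+M\dot x,\tag{7}$$

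with $\dot x(0)=0$ and $\eta(0)=0$. The state $\eta$ is absent if $H$ is constant.

We use the strict Kalman–Yakubovich–Popov lemma [15]. Since $A$ is Hurwitz and $\operatorname{Re}H(\mathrm j\omega)>0$ on $\mathbb R\cup\{\infty\}$, it provides $P\succ0$ and $\epsilon>0$ such that

$$v^\top(\tau v+K\eta)-\eta^\top P(A\eta+Mv)\ge\epsilon\|v\|^2\qquad\text{for all }\eta,v .$$

Define

$$W:=u^\top x-\tfrac12\|x\|^2-\tfrac\mu2\|\dot x\|^2-\tfrac12\eta^\top P\eta .\tag{8}$$

By (4) we have $x^\top\dot u=0$. Hence (7) gives

$$\dot W=\dot x^\top(\tau\dot x+K\eta)-\eta^\top P\dot\eta\ge\epsilon\|\dot x\|^2 .\tag{9}$$

Moreover, (8) and the initial condition give

$$0<\tfrac12\rho(0)^2=W(0)\le W\le\min\big\{\rho\|u\|,\ \tfrac12\|u\|^2\big\}.\tag{10}$$

These bounds do not by themselves prevent a resonant robot from swinging close to the target. The next lemma shows that any such passage is brief.

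**Lemma A.1.** If the solution exists on $[0,t']$ and $0\le t\le t'\le t+1$, then

$$\int_t^{t'}\frac{dr}{\rho(r)}\le\frac{C}{\sqrt{W(t)}},$$

where $C$ depends only on the robot.

*Proof.* Multiply the first equation of (7) by $x^\top$ and use (8). Young's inequality, applied to $x^\top K\eta$, gives on $[t,t']$

$$\mu x^\top\ddot x+\tau x^\top\dot x\ \ge\ W(t)+\tfrac\mu2\|\dot x\|^2-C\rho^2 .\tag{11}$$

If $\mu=0$, then $\frac{d}{dr}\rho^2\ge2W(t)/\tau-C\rho^2$. Hence $\rho(r)^2\ge W(t)(r-t)/C$, and the claim follows by integration.

Let $\mu>0$. Since $\|\dot x\|\ge|\dot\rho|$, we have $\rho\ddot\rho=x^\top\ddot x+\|\dot x\|^2-\dot\rho^2\ge x^\top\ddot x$. Also, $\tau x^\top\dot x\le\frac\mu4\|\dot x\|^2+C\rho^2$. With $Q(r):=(4W(t)/\mu+\rho(r)^2)^{1/2}$, inequality (11) therefore yields

$$\rho\ddot\rho\ge\tfrac14(Q^2+\dot\rho^2)-C\rho^2 .$$

Set $\psi:=\arctan(\dot\rho/Q)$. Using $\rho\le Q$ and $\dot\rho\dot Q=\rho\dot\rho^2/Q\le\dot\rho^2$, we obtain

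$$\dot\psi=\frac{Q\ddot\rho-\dot\rho\dot Q}{Q^2+\dot\rho^2}\ \ge\ \frac{Q}{4\rho}-C-1\ \ge\ \frac{\sqrt{W(t)/\mu}}{2\rho}-C-1 .$$

Integrating and using $|\psi|<\pi/2$ proves the claim. ■

Let $h$ be the impulse response of $(1-G)/p$. It decays exponentially because $G(0)=1$. Since the robot starts at rest,

$$\dot x=-\alpha_1G[d],\qquad u-x=-\alpha_1\,h*d .\tag{12}$$

**Lemma A.2.** Suppose the solution exists on $[0,\infty)$. Then

$$\|\dot x+\alpha_1d\|_T\le C(1+\|\dot d\|_T).\tag{13}$$

If moreover $\dot x\in L_2$, then for each $\delta>0$ there is $C_\delta$, independent of $T$, such that

$$\|d\|_T\le C_\delta+2\delta\|\dot d\|_T,\qquad \langle d\rangle_T\le C_\delta+2\delta\langle\dot d\rangle_T .\tag{14}$$

*Proof.* Broadcasts do not make $x$, $w$ or $z$ jump, so $d$ is locally Lipschitz in time. Inequality (13) follows from

$$\dot x+\alpha_1d=\alpha_1(1-G)[d]=\alpha_1\big(h*\dot d+h\,d(0)\big).$$

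Next, let $R_\delta(p):=(1+\delta p)^{-2}$. The impulse response of $(1-R_\delta)/p$ is $k_\delta(t)=(1+t/\delta)e^{-t/\delta}$, whose integral is $2\delta$. We have

$$d=R_\delta[d]+k_\delta\,d(0)+k_\delta*\dot d .$$

The transfer function $R_\delta/G$ is proper and stable, so $R_\delta[d]=-\alpha_1^{-1}(R_\delta/G)[\dot x]$ belongs to $L_2$. So does $k_\delta\,d(0)$. Taking either norm gives (14). ■

*2) The estimators.* We restore the indices and set

$$Y:=1+\|w\|+\|z\|,\qquad \bar Y(T):=\max_{[0,T]}Y,\qquad v_i:=\|\dot x_i\|/\rho_i .$$

Note that $\|\dot b_i\|\le v_i$ and $|\dot\rho_i|/\rho_i\le v_i$.

**Lemma A.3.** On the interval of existence, with derivatives understood almost everywhere,

$$\rho_i\|d_i\|\le CY,\qquad \rho_i\|\dot d_i\|\le C(\|\dot w\|+\|\dot z\|+Yv_i),\tag{15}$$

$$\|\dot w\|+\|\dot z\|\le C(Y+\|d\|),\qquad \bar Y(T)\le C(1+\langle d\rangle_T),\tag{16}$$

$$\|\tilde s\|_T+\|\tilde y\|_T+\|\dot w\|_T+\|\dot z\|_T\le C(1+\|v\|_T+\|d\|_T),\tag{17}$$

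$$|\dot F-d^\top\dot x|\le C(\|\tilde s\|+\|\tilde y\|)\,\|v\| .\tag{18}$$

*Proof.* By (4) and Assumption II.3, $\rho_id_i$ is a function of $(b_i,w_i,z_i)$ of size at most $CY$. Its Lipschitz constant is at most $C$ in $(w_i,z_i)$ and at most $CY$ in $b_i$. This gives (15).

By (6), $\|e\|\le\lambda\|d\|+\|\xi\|$, and $\xi$ is bounded and square integrable. Write $\varphi$ for the stack of the $\varphi_i(b_i)$. Then (5) reads

$$\dot w=-Lw-L(\varphi-e^w),\qquad \dot z=-Lz-L(y-z-e^z),$$

where $\|\varphi\|\le C$ and $\|y-z\|\le C(1+\|w\|)$. The first bound in (16) follows.

By Assumption II.1, $\exp(-Lt)$ decays exponentially on $\ker\mathbf 1^\top$. This subspace contains $w(0)$, $z(0)$ and the range of $L$. Variation of constants, first for $w$ and then for $z$, gives the second bound in (16).

Let $\Pi:=I-\frac1N\mathbf 1\mathbf 1^\top$, let $\zeta_i:=\nabla_2f_i(b_i,\sigma)$, and set $\tilde z:=z+\Pi\zeta$. Then

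$$\tilde s=w+\Pi\varphi,\qquad \|\tilde y-\tilde z\|\le C\|\tilde s\|,\qquad \|\dot\varphi\|+\|\dot\zeta\|\le C\|v\| .$$

Both $\tilde s$ and $\tilde z$ evolve in $\ker\mathbf 1^\top$, according to

$$\dot{\tilde s}=-L\tilde s+Le^w+\Pi\dot\varphi,\qquad \dot{\tilde z}=-L\tilde z-L(\tilde y-\tilde z)+Le^z+\Pi\dot\zeta .$$

Both equations have finite $L_2$ gain. Together with $\dot w=-L(\tilde s-e^w)$ and $\dot z=-L(\tilde y-e^z)$, this proves (17).

Finally, $\nabla_{x_i}F$ is expression (4) with $(s_i,y_i)$ replaced by $(\sigma,\bar y)$. Hence $\rho_i\|d_i-\nabla_{x_i}F\|\le C(\|\tilde s\|+\|\tilde y\|)$, which gives (18). ■

*3) Global existence and absence of Zeno behavior.* Let $[0,T^*)$ be the maximal interval on which the solution exists with positive ranges and locally finitely many broadcasts. Suppose that $T^*<\infty$.

By Lemma A.1, each $1/\rho_i$ is integrable on $[0,T^*)$. By (15) and (16),

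$$\dot Y\le CY\Big(1+\sum_i1/\rho_i\Big).$$

Grönwall's inequality shows that $Y$ is bounded, and so $d$ is integrable. Hence $u$ and the states of the stable position loops are bounded. By (10), the ranges are bounded away from zero. It follows that $s$ and $y$ are Lipschitz on $[0,T^*)$.

Between two broadcasts of robot $i$, the error $\|e_i\|$ grows from zero to at least $|\xi_i(0)|e^{-\nu T^*}$. There are therefore finitely many broadcasts, and the solution extends past $T^*$. This contradiction proves that $T^*=\infty$.

*4) The estimates are bounded.* Let $\mathcal I$ be the set of robots with $W_i\to\infty$, and let $\mathcal J$ be its complement.

For $i\in\mathcal J$, inequality (9) gives $\dot x_i\in L_2$. Thus $\rho_i\le\rho_i(t)+o(1)$ on $[t,t+1]$ as $t\to\infty$. Lemma A.1 then gives $1/(\rho_i(t)+o(1))\le C$, so

$$\inf_{t\ge0}\rho_i(t)>0\qquad(i\in\mathcal J).\tag{19}$$

For the whole team, (15) and Lemma A.1 give

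$$\langle d\rangle_T\le C\bar Y(T).\tag{20}$$

Suppose that $\bar Y(T)\to\infty$. We show that $\langle d_i\rangle_T=o(\bar Y(T))$ for every $i$.

- Let $i\in\mathcal I$ and fix $T_0>0$. Windows starting before $T_0$ contribute at most a constant. By (15) and Lemma A.1, later windows contribute at most $C\bar Y(T)/\sqrt{W_i(T_0)}$. The claim follows because $W_i(T_0)$ can be made arbitrarily large.
- Let $i\in\mathcal J$. Inequalities (15), (16), (19) and (20), together with $\dot x_i\in L_2$, give $\langle\dot d_i\rangle_T\le C\bar Y(T)$. By (14), $\langle d_i\rangle_T\le C_\delta+C\delta\bar Y(T)$ for every $\delta>0$, and the claim follows.

Now (16) gives $\bar Y(T)\le C+o(\bar Y(T))$, a contradiction. Hence $Y$ is bounded.

By (20) and (12), $u-x$ is then bounded. Since $\|u_i\|^2\ge2W_i$, we conclude that

$$\rho_i\to\infty\qquad(i\in\mathcal I).\tag{21}$$

*5) The signal $d$ is square integrable.* Suppose that $D:=\|d\|_T\to\infty$ as $T\to\infty$. By (12), $\|\dot x\|_T=O(D)$.

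For $i\in\mathcal I$, (21) gives $\|v_i\|_T=o(D)$. For $i\in\mathcal J$, we have $v_i\in L_2$ by (19). Thus $\|v\|_T=o(D)$. By (17), (15) and the boundedness of $Y$,

$$\|\tilde s\|_T+\|\tilde y\|_T=O(D),\qquad \|\rho_i\dot d_i\|_T=O(D).$$

We claim that $\|\dot x_i+\alpha_1d_i\|_T=o(D)$ for every $i$.

- For $i\in\mathcal I$, (21) gives $\|\dot d_i\|_T=o(D)$, and (13) applies.
- For $i\in\mathcal J$, (19) and (14) give $\|d_i\|_T\le C_\delta+C\delta D$ for every $\delta>0$. Hence $\|d_i\|_T=o(D)$, while $\|\dot x_i\|_T$ is bounded.

Integrating (18) and using the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
F(x(T))-F(x(0))&\le-\alpha_1D^2+D\,\|\dot x+\alpha_1d\|_T+C(\|\tilde s\|_T+\|\tilde y\|_T)\|v\|_T\\
&=-\alpha_1D^2+o(D^2).
\end{aligned}
$$

But $F$ is a continuous function of the bearings, so it is bounded. This contradiction proves that $d\in L_2$.

*6) Limits.* The filters in (12) are stable and strictly proper. Hence $\dot x$ and $u-x$ belong to $L_2$ and tend to zero. Since $x_i^\top\dot u_i=0$, the derivative

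$$\tfrac{d}{dt}\|u_i\|^2=2(u_i-x_i)^\top\dot u_i$$

is integrable. Thus $\|u_i\|$ and $\rho_i$ have a common finite limit $\rho_i^\infty$. By (9) and (10),

$$(\rho_i^\infty)^2\ge\rho_i(0)^2+2\epsilon_i\int_0^\infty\|\dot x_i\|^2dt .$$

This completes the proof of claims 1 and 3.

Now $v\in L_2$. By (17) and (15), the signals $\tilde s,\tilde y,\dot w,\dot z,\dot d$ belong to $L_2$. So do $\dot{\tilde s}$ and $\dot{\tilde y}$, whose norms are at most $C(\|\dot w\|+\|\dot z\|+\|v\|)$. A signal in $L_2$ with derivative in $L_2$ tends to zero. Therefore $d,\tilde s,\tilde y\to0$, and so $\nabla F(x)\to0$.

By (18), $\dot F$ is integrable, so $F(x(t))$ converges. The positions stay in a compact set on which $\nabla F$ is continuous, so they approach the stationary set. This proves claim 2.

For claim 4, drop the index again. Here $\eta$ is absent, $\tau=\tau'+\tau''$, $\mu=\tau'\tau''$ and $\dot W=\tau\|\dot x\|^2$. By (7) and (8), $R:=\rho^2/2$ satisfies

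$$\mu\ddot R+\tau\dot R+R=W+\tfrac32\mu\|\dot x\|^2,\qquad R(0)=W(0),\quad\dot R(0)=0 .$$

Hence $\dot R$ is the zero-state response to $\|\dot x\|^2$ of

$$\frac{\tau+\frac32\mu p}{(1+\tau'p)(1+\tau''p)}=\frac{3\tau''/2}{1+\tau''p}+\frac{\tau'-\tau''/2}{(1+\tau'p)(1+\tau''p)} .$$

Both terms have nonnegative impulse responses, so $\dot R\ge0$. ■

### B. Proof of Proposition IV.1

For the cost (3), we have $F=N\|\sigma\|^2$ and $\nabla_{x_i}F=2\rho_i^{-1}(I-b_ib_i^\top)\sigma$. By Theorem III.1, $\|\sigma\|$ converges and $(I-b_ib_i^\top)\sigma\to0$. Claim 1 follows by continuity in time.

For claim 2, the identity $y=z+2s$ gives $\dot y=2\dot b-2Ly+Lz$ and $\dot z=-Ly$. Let $U:=\frac14(\|y\|^2+\|z\|^2)$. Since $L$ is symmetric and positive semidefinite,

$$\dot U=y^\top\dot b-y^\top Ly\le d^\top\dot x=-\frac1{\alpha_1}\sum_i(\tau_i\ddot x_i+\dot x_i)^\top\dot x_i .$$

As $U(0)=N$ and $\dot x(0)=0$, integration gives $\int_0^\infty\|\dot x\|^2dt\le\alpha_1N$. The claim follows from $\dot W_i=\tau_i\|\dot x_i\|^2$ and $W_i\to\frac12(\rho_i^\infty)^2$. ■

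### C. Proof of Theorem IV.2

Identify $\mathbb R^2$ with $\mathbb C$. Let $(\mathcal Lv)_i=\kappa(v_i-v_{i+1})$, with indices modulo $3$, and let $\chi_i:=\exp(2\pi\mathrm j\,i/3)$. Then

$$L\chi=m\chi,\qquad m=c(\sqrt3-\mathrm j),\qquad c:=\frac{\sqrt3\,\kappa}{2\alpha_2}.$$

The choice of $\kappa$ gives any $c>0$.

We consider solutions in which each vector variable of robot $i$ is $\chi_i$ times a common complex signal. Such solutions satisfy $\mathbf 1^\top w=\mathbf 1^\top z=0$. The dynamics preserve this symmetry. If the $\xi_i(0)$ are equal, the three robots broadcast simultaneously, so the trigger preserves it too.

Write $\dot b_i=\mathrm j\Omega b_i$, $s_i=Sb_i$, $y_i=Vb_i$ and $e_i=(E^wb_i,E^zb_i)$. Then $d_i=\mathrm jb_i\operatorname{Im}V/\rho$, and

$$
\begin{aligned}
\dot S&=\mathrm j\Omega(1-S)-mS+mE^w,\\
\dot V&=\mathrm j\Omega(2-V)-2mS-mV+m(2E^w+E^z).
\end{aligned}\tag{22}
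$$

*Claim 1.* Take $E^w=E^z=0$, $\Omega\equiv\omega$ and $\rho$ constant. System (22) has the equilibrium

$$S=\Theta,\qquad V=2\Theta^2,\qquad \Theta:=\frac{\mathrm j\omega}{\mathrm j\omega+m}.$$

Let $g:=G(\mathrm j\omega)$. The set point $u_i=x_i/g$ produces the circular motion $x_i$ in sinusoidal steady state. The remaining equation $\dot u_i=-\alpha_1d_i$ holds exactly when

$$\rho^2=-\frac{\alpha_1g}{\omega}\operatorname{Im}V=\frac{4\sqrt3\,\alpha_1\,g\,c\,\omega\,(c-\omega)}{\big(3c^2+(c-\omega)^2\big)^2}.\tag{23}$$

The right-hand side is positive for $c=2\omega$ if $g>0$, and for $c=\omega/2$ if $g<0$. This gives the periodic solution.

*Claim 2.* Since $x=u$, the range is constant, and $\Omega=-\gamma\operatorname{Im}V$ with $\gamma:=\alpha_1/\rho^2$. Take $c=1$. For $\omega\in(0,1)$, choose $\rho$ by (23) with $g=1$. Then $(\Theta,2\Theta^2)$ is an equilibrium of the error-free closed loop, and $\gamma\to\infty$ as $\omega\uparrow1$.

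Linearize (22) at this point as a real four-dimensional system with input $\Omega$ and output $\operatorname{Im}V$. The closed-loop characteristic polynomial is $\Delta_\omega+\gamma\Gamma_\omega$. Here $\Delta_\omega$ is monic of degree four, $\Gamma_\omega$ has degree at most three, and both depend continuously on $\omega\in(0,1]$.

At $\omega=1$ we have $m+\mathrm j\omega=\sqrt3$, $1-S=m/\sqrt3$, $2-V=8/3$ and $\operatorname{Re}m^2=2$. The transfer function of the linearization is therefore

$$\frac{8}{3(p+\sqrt3)}-\frac{4}{\sqrt3\,(p+\sqrt3)^2}=\frac{4(2p+\sqrt3)}{3(p+\sqrt3)^2}.$$

Thus $\Delta_1=(p+\sqrt3)^4$ and $\Gamma_1=\frac43(p+\sqrt3)^2(2p+\sqrt3)$.

As $\omega\uparrow1$, three roots of $\gamma^{-1}\Delta_\omega+\Gamma_\omega$ converge to those of $\Gamma_1$, which are negative. The sum of all four roots tends to $-\infty$, so the fourth also has negative real part. We may therefore fix $\omega<1$ for which the equilibrium is locally exponentially stable.

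Take a quadratic Lyapunov function for the linearization. Choose a small sublevel set $\mathcal U$ on which $\Omega\ge\omega/2$, and on whose boundary the error-free vector field points strictly inward. On $\mathcal U$, inequality (6) gives

$$|E^w|+|E^z|\le C(\lambda+|\xi_1(0)|).$$

For small $\lambda$ and $\xi_1(0)$, the perturbed field still points inward. The triggered solution starting at the equilibrium then remains in $\mathcal U$. Zeno behavior is excluded as in Appendix A, so $\Omega\ge\omega/2$ for all $t\ge0$. ■
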